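# An Integrality Theorem for Bayesian Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative log loss of a Bayesian learner grows like $\frac{\alpha}{2}\log m$, where $m$ is the sample size and $\alpha$ is the local dimension of the prior. This dimension need not be an integer. Differentiating in $m$ suggests the learning curve $\alpha/2m$, and we determine the values of $\alpha$ for which such a curve is possible. For every prior on a regular parametric model and almost every task drawn from it, if $2m$ times the risk of the Bayesian learner converges, then the limit is an integer. When $\alpha$ is not an integer, no learner of any kind keeps its risk below $(\alpha+o(1))/2m$. We identify the best possible constant $\rho_d(\alpha)$ for models with $d$ parameters and prove that it equals $\alpha$ exactly at the integers. As $\alpha$ decreases to zero it tends to a universal constant $\kappa\approx0.4795$, which is also the exact level below which a learner can serve only countably many tasks.

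## 1 Introduction

A learner that fits $d$ parameters to $m$ examples typically has excess log loss close to $d/2m$. Prior knowledge should reduce the numerator. If the tasks that actually occur lie on a smooth surface of dimension $k$, then $d$ can be replaced by $k$. Prior knowledge need not take the form of a smooth surface, however, and one would like a notion of dimension that gives the learning curve for any prior.

For cumulative loss such a notion is known. Building on Haussler and Opper [9], Baxter [2] showed that the information needed to learn $\theta$ is governed by the prior mass of small balls around $\theta$. If this mass scales as the radius to the power $\alpha$, and $R_k(\theta)$ is the excess loss after $k$ examples, then for most $\theta$

$$\sum_{k<m}R_k(\theta)\sim\frac{\alpha}{2}\log m. \tag{1}$$

Here $\alpha$ can be any real number in $[0,d]$. The quantity of more direct interest is the error of the trained predictor, for which (1) suggests

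$$R_m(\theta)\sim\frac{\alpha}{2m}. \tag{2}$$

Passing from (1) to (2) requires knowing that $mR_m$ converges. Baxter assumes such convergence, for a loss averaged over tasks, and goes on to study smooth models. To our knowledge it has remained unknown for which $\alpha$ the law (2) can hold on a typical task, whether for the Bayesian learner or for any other.

We show that it can hold only for integers. Write $\underline r(\theta)$ and $\overline r(\theta)$ for the lower and upper limits of $2mR_m(\theta)$. For the Bayesian learner with an arbitrary prior $\pi$, and for $\pi$-almost every $\theta$, we prove

$$\underline r(\theta)\le\underline{\dim}_\pi(\theta)\le\overline{\dim}_\pi(\theta)\le\Gamma_d(\overline r(\theta)). \tag{3}$$

The function $\Gamma_d$ depends only on $d$, and

$$\Gamma_d(s)<s\quad\text{unless }s\in\{0,1,\dots,d\}. \tag{4}$$

The last inequality in (3) holds for every learner and is best possible. Thus a prior of fractional dimension delivers its promised saving on average over logarithmic time, but no algorithm can deliver it at all large sample sizes.

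Two ideas from [2] drive the proof. The first is the comparison of information with ball mass. The second is that a pointwise upper bound and a matching average lower bound force near equality at most parameters. We use the first to locate scales at which a supposedly optimal learner has no slack, and the second to show that its risk is nearly constant at those scales. After magnification the prior then lives on a level set of an analytic function, which lets us remove one coordinate and repeat.

Section 2 gives the model and discusses earlier work. Section 3 defines $\Gamma_d$ through a Gaussian estimation problem. Section 4 proves (3) and applies it to learning several tasks. The proof of (4) is in section 6.

### 1.1 Notation

Logarithms are natural, $D$ is Kullback–Leibler divergence, and $B(x,\varepsilon)$ is an open Euclidean ball. The vector $\xi$ is standard Gaussian in $\mathbb R^d$, with density $\phi$. A dyadic cube of level $k$ is a half-open cube of the grid of side $2^{-k}$. For a measure $\mu$ and $\gamma>0$, $\gamma\mu$ denotes its image under $x\mapsto\gamma x$.

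The lower and upper local dimensions $\underline{\dim}_\pi(\theta)$ and $\overline{\dim}_\pi(\theta)$ are the lower and upper limits of $\log\pi(B(\theta,\varepsilon))/\log\varepsilon$ as $\varepsilon\to0$.

We write $\dim_H$, $\dim_P$ and $\overline{\dim}_B$ for Hausdorff, packing and upper box dimension. Recall that $\dim_H\le\dim_P\le\overline{\dim}_B$, and that a countable union of sets with $\overline{\dim}_B\le\beta$ has $\dim_P\le\beta$. A measure $\mu$ is *$\alpha$-Frostman* if, for some $C$, $\mu(B(x,\varepsilon))\le C\varepsilon^\alpha$ for all $x$ and $\varepsilon$. Every set of positive $\mu$-measure then has $\dim_H\ge\alpha$. See [6] for these facts.

## 2 The Basic Model

The tasks are distributions $P_\theta$ on a standard Borel space, with densities $p_\theta$, indexed by an open set $\Theta\subseteq\mathbb R^d$. Throughout, the model is *regular*: the map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L^2$, and the Fisher information $J(\theta)$ is positive definite.

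A *learner* measurably maps $m$ independent examples from $P_\theta$ to a distribution $Q_m$, which need not belong to the model. Its learning curve is

$$R_m(\theta)=\mathbb E_\theta D(P_\theta\|Q_m).$$

By the chain rule, $R_m(\theta)$ is the divergence between $P_\theta^{m+1}$ and $P_\theta^m\otimes Q_m$. Both are continuous in $\theta$ for total variation, so $R_m$ is lower semicontinuous.

We use the uniform local asymptotic normality of regular models [3, Proposition 2.1.2] in the following form. Suppose $x_l\to\theta_0\in\Theta$, $m_l\to\infty$, and $\sqrt{m_l}(\theta_{il}-x_l)\to h_i$ for finitely many indices $i$. Let $L_{il}$ be the likelihood ratio of $\theta_{il}$ to $x_l$ on $m_l$ examples. Then, under $x_l$, jointly in $i$,

$$L_{il}\ \Rightarrow\ \exp\left(u_i\cdot\xi-\tfrac12|u_i|^2\right),\qquad u_i=J(\theta_0)^{1/2}h_i. \tag{5}$$

### 2.1 The Bayesian learner

Given a Borel probability measure $\pi$ on $\Theta$, the Bayesian learner outputs the posterior predictive distribution. For statements about this learner only, we also assume:

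**(K)** For each $\theta$ there is $c(\theta)<\infty$ such that $D(P_\theta\|P_{\theta'})\le c(\theta)|\theta-\theta'|^2$ for all $\theta'$ near $\theta$.

Minimal exponential families on an open natural parameter set are regular and satisfy (K). The next lemma is a form of the ball mass bound in [2].

**Lemma 1.** *Under (K), the Bayesian learner satisfies $\underline r(\theta)\le\underline{\dim}_\pi(\theta)$ at every $\theta$ in the support of $\pi$.*

**Proof.** Apply the chain rule, restrict the mixture to a ball of radius $m^{-1/2}$, and use Jensen's inequality. For large $m$ this gives

$$\sum_{k<m}R_k(\theta)=D\Big(P_\theta^m\,\Big\|\int P_{\theta'}^m\,d\pi(\theta')\Big)\le-\log\pi\big(B(\theta,m^{-1/2})\big)+c(\theta).$$

For any $s<\underline r(\theta)$, the left side is at least $\frac s2\log m-O(1)$. By monotonicity of ball mass, the radii $m^{-1/2}$ suffice to compute the local dimensions. Hence $s\le\underline{\dim}_\pi(\theta)$. ∎

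### 2.2 Relationship to existing work

Clarke and Barron [5] gave the cumulative loss for smooth priors, and [2, 9] treat general ones. Lower bounds for arbitrary learners go back to Le Cam [11], whose theorem says that superefficiency is confined to a Lebesgue null set. Barron and Hengartner [1] proved the corresponding result for $R_m$ by summing over $m$ and applying Rissanen's coding bound [14]. An argument using only the growth rate of this sum cannot force $\overline r$ above the dimension of the prior, since the Bayesian learner attains (1). The strict inequality (4) lies beyond that method.

Vovk [15] showed, for a loss based on deviation probabilities, that sufficiently strong superefficiency is confined to a countable set. He also discusses Le Cam's uncountable example. For log loss we find the exact dividing line between countable and uncountable sets, and the largest possible dimension at every level of risk.

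Wu and Verdú [17] studied the prior-averaged squared error in Gaussian noise. They showed that its normalised lower and upper limits enclose the information dimension, and exhibited oscillation for the Cantor distribution. They also showed that mixing atoms with a density gives fractional limits. Such averages combine tasks of different dimensions, whereas our theorem concerns the curve of each task. The fractional constants of singular learning theory [16] are also consistent with our results, since they arise at exceptional parameters of prior mass zero.

The geometric precedent is Marstrand's theorem [12]: if $\mu(B(x,\varepsilon))/\varepsilon^s$ has a positive finite limit on a set of positive measure, then $s$ is an integer. We borrow the use of analytic level sets from Kirchheim and Preiss [10]. Marstrand's hypothesis is not available here. For a general learner we are given only a one-sided bound on the risk of an unknown algorithm.

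## 3 Learnable Sets

For a probability measure $\mu$ on $\mathbb R^d$, let $\operatorname{mmse}(\mu)$ be the least mean squared error in estimating $u\sim\mu$ from $u+\xi$.

**Definition 1.** For nonempty $F\subseteq\mathbb R^d$ let

$$M(F)=\inf_\delta\sup_{u\in F}\mathbb E|\delta(u+\xi)-u|^2,$$

where $\delta$ ranges over measurable estimators. Call $F$ *$s$-learnable* if $M(\gamma F)\le s$ for every $\gamma>0$. For $s\ge0$ and $0\le\alpha\le d$, put

$$\Gamma_d(s)=\sup\{\dim_HF: F\subset\mathbb R^d\text{ compact and }s\text{-learnable}\},$$

$$\rho_d(\alpha)=\inf\{s\ge0:\Gamma_d(s)\ge\alpha\}.$$

We also set $\Gamma_d(\infty)=d$ and $\Gamma_0=0$.

Subsets and similar copies of $s$-learnable sets are $s$-learnable. Gaussian priors of growing variance show that $M(\mathbb R^d)=d$.

**Definition 2.** A set $F$ is a *limit set* of a sequence $F_l$ if every point of $F$ is the limit of a sequence of points $y_l\in F_l$.

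In particular, if measures carried by $F_l$ converge vaguely, the support of the limit is a limit set of $F_l$.

**Lemma 2.**

*(a) $M(F)$ is the supremum of $\operatorname{mmse}(\mu)$ over finitely supported $\mu$ on $F$, and some estimator attains $M(F)$.*

*(b) If $F_l$ is $s_l$-learnable and $s_l\to s$, every nonempty limit set of $F_l$ is $s$-learnable.*

*(c) An $s$-learnable subset of a hyperplane is $s$-learnable as a subset of $\mathbb R^{d-1}$.*

**Proof.** (a) Let $c$ be the supremum. Clearly $c\le M(F)$. Fix $u_0\in F$, a finite set $A\subseteq F$ containing $u_0$, and $\eta>0$. By the minimax theorem for finite parameter sets, some estimator has risk at most $c+\eta$ on $A$. These estimators form a bounded convex subset of $L^2(N(u_0,I);\mathbb R^d)$, which is closed by Fatou's lemma and hence weakly compact. As $A$ and $\eta$ vary, these sets have the finite intersection property. A common element has risk at most $c$ on $F$.

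(b) For finitely many atoms with fixed weights, $\operatorname{mmse}$ is continuous in their positions, by dominated convergence. Apply (a).

(c) The component of the observation normal to the hyperplane is independent noise, so it does not affect $\operatorname{mmse}$. Apply (a). ∎

The next lemma is a version of Furstenberg's microset construction [7].

**Lemma 3.** *Let $K_l\subset\mathbb R^d$ be compact, with $\liminf_l\overline{\dim}_BK_l\ge\alpha>0$. Along a subsequence there are $x_l\in K_l$, $\varepsilon_l\to0$, and an $\alpha$-Frostman probability measure whose compact support is a limit set of $(K_l-x_l)/\varepsilon_l$.*

**Proof.** For large $l$ choose $0<\beta_l<\beta_l'<\overline{\dim}_BK_l$ with $\beta_l\to\alpha$. Fix $l$, and let $N$ be the number of level-$l$ cubes meeting $K_l$. There are arbitrarily large $k$ for which at least $2^{\beta_l'k}$ level-$k$ cubes meet $K_l$. Choose one point of $K_l$ in each, and let $\sigma$ be uniform on these points.

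We claim that, for large enough such $k$, some cube $Q$ of level at least $l$ has $\sigma(Q)>0$ and

$$\sigma(Q')\le2^{-\beta_li}\sigma(Q)$$

whenever $Q'$ is a subcube $i$ levels below $Q$, with $1\le i\le l$. Otherwise, start at a level-$l$ cube of mass at least $1/N$ and repeatedly pass to a violating subcube. On first reaching level $k$ or beyond, we have descended fewer than $k$ levels. The mass is therefore at least $2^{-\beta_lk}/N$. It is also at most $2^{-\beta_l'k}$, a contradiction for large $k$.

Let $\varepsilon_l$ be the side of $Q$ and take $x_l\in K_l\cap Q$. Normalise $\sigma|_Q$, map it by $y\mapsto(y-x_l)/\varepsilon_l$, and take a weak subsequential limit $\mu$ on $[-1,1]^d$. A ball of radius $\varepsilon\in(2^{-i-1},2^{-i}]$ meets at most $3^d$ cubes of any grid of side $2^{-i}$. Its $\mu$-measure is thus at most $3^d2^{-\alpha i}\le3^d(2\varepsilon)^\alpha$. For $\varepsilon>1$ the bound is trivial. ∎

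**Theorem 4.**

*(a) $\Gamma_d$ is nondecreasing and right continuous. If $\Gamma_d(s)>0$, some $\Gamma_d(s)$-Frostman probability measure has compact $s$-learnable support.*

*(b) $\Gamma_d(s)\le s$, with equality if and only if $s\in\{0,1,\dots,d\}$.*

**Proof.** (a) Monotonicity is immediate. Let $s_l\downarrow s$ and $\alpha=\lim\Gamma_d(s_l)\ge\Gamma_d(s)$. If $\alpha=0$ there is nothing to prove. Otherwise choose compact $s_l$-learnable sets $K_l$ with $\dim_HK_l\to\alpha$. Lemmas 3 and 2(b) give an $\alpha$-Frostman probability measure with compact $s$-learnable support. Hence $\Gamma_d(s)=\alpha$.

(b) See section 6. ∎

By (a), the infimum defining $\rho_d$ is attained. By (b),

$$\rho_d(\alpha)\ge\alpha,\quad\text{with equality if and only if }\alpha\text{ is an integer}. \tag{6}$$

### 3.1 Example: sparse Cantor sets

For the uniform prior on $\{-a,a\}$, the Bayes estimator is $a\tanh(ax)$. Its risk at either point is

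$$b(a)=a^2\,\mathbb E\big(1-\tanh(a^2+a\xi_1)\big)^2.$$

An estimator that is Bayes and has constant risk is minimax, so every pair of points at distance $2a$ has $M=b(a)$; compare [4]. The function $b$ is continuous and vanishes at $0$ and $\infty$. Define

$$\kappa=\max_{a>0}b(a)=b(a_*).$$

Numerically, $\kappa\approx0.4795$.

**Theorem 5.** *Let $d\ge1$.*

*(a) If $s<\kappa$, an $s$-learnable set has only one point.*

*(b) $\Gamma_d(s)=0$ if and only if $s\le\kappa$.*

*(c) Some uncountable compact set $C$ satisfies $\limsup_{\gamma\to\infty}M(\gamma C)\le\kappa$.*

**Proof.** Any two distinct points can be rescaled to distance $2a_*$, which proves (a).

Let $F$ be compact and $\kappa$-learnable, and rescale so that two chosen points $u,v\in F$ are at distance $2a_*$. A minimax estimator for $F$ is then Bayes for the uniform prior on $\{u,v\}$. By uniqueness, its values lie almost everywhere in the segment $[u,v]$. Every point of $F$ must therefore be within $\sqrt\kappa$ of that segment. In the original scale,

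$$\operatorname{diam}F\le(1+\sqrt\kappa/a_*)|u-v|.$$

This holds for every pair of distinct points, so $F$ is finite and $\Gamma_d(\kappa)=0$.

The remaining constructions can be made on a line. Let $C=\{\sum_{j\ge1}\pm a_j\}$, where $0<a_{j+1}\le a_j/3$. Distinct signed sums of the first $j$ terms are at least $a_j$ apart. Fix a small $q>0$, and let $i$ be the last index with $a_i\ge q^{1/2}$. We claim that

$$M(C)\le\kappa+\omega(q) \tag{7}$$

provided that $i$ does not exist, or $i=1$, or $a_i\le qa_{i-1}$. Here $\omega(q)\to0$ as $q\to0$, uniformly over the sequences $(a_j)$.

If $i$ does not exist, estimate by zero. Otherwise write $u=c\pm a_i+e$, where the *centre* $c$ is a signed sum of the first $i-1$ terms and $|e|\le2q^{1/2}$. Let $x=u+\xi_1$.

* If $a_i\ge q^{-1/8}$, output the point of the form $c'\pm a_i$ nearest to $x$. The error is $|e|$ unless $|\xi_1|\ge q^{-1/8}/2-|e|$, and is always at most $2|\xi_1|+|e|$. The risk tends to zero with $q$.

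* If $a_i<q^{-1/8}$, find the nearest centre $\hat c$ and output $\hat c+a_i\tanh(a_i(x-\hat c))$. Distinct centres are at least $q^{-1/2}$ apart. For small $q$, therefore, $\hat c=c$ unless $|\xi_1|\ge q^{-1/2}/4$. The error is always at most $2|\xi_1|+2a_i+|e|$, so this event contributes $o(1)$ to the risk. With the correct centre the estimator is $a_i^2$-Lipschitz, and its root mean squared error is at most $\sqrt{b(a_i)}+(1+a_i^2)|e|\le\sqrt\kappa+4q^{1/4}$.

This proves (7). For $a_j=q^j$, it applies to every multiple of $C$. That set is thus $(\kappa+\omega(q))$-learnable and has dimension $\log2/\log(1/q)>0$, completing (b). For $a_j=3^{-j^2}$ and any fixed small $q$, (7) applies to $\gamma C$ for all large $\gamma$. This gives (c). ∎

Consequently $\rho_d(\alpha)>\kappa$ for every $\alpha>0$, and $\rho_d(\alpha)\to\kappa$ as $\alpha\downarrow0$.

## 4 Learning Curves in Regular Models

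We now connect an arbitrary learner to the sets of section 3. Since $Q_m$ may lie outside the model, the first step is to extract a parameter estimate from it without losing a constant factor.

**Lemma 6.** *Let $K\subset\Theta$ be compact, and suppose that $2mR_m(\theta)\le s$ for all $\theta\in K$ and $m\ge N$. Let $x_l\in K$, $x_l\to\theta_0$ and $\varepsilon_l\to0$. If $F$ is a nonempty limit set of $(K-x_l)/\varepsilon_l$, then $J(\theta_0)^{1/2}F$ is $s$-learnable.*

**Proof.** Fix $0<\eta<1/10$. Write $J=J(\theta_0)$, and let $S$ be the score at $\theta_0$. Put

$$g_0=S\,\mathbf 1_{\{|S|\le t\}},\qquad g=J^{1/2}\big(\mathbb E_{\theta_0}g_0S^\top\big)^{-1}g_0.$$

For large $t$, the function $g$ is well defined and bounded, and $\operatorname{Cov}_\theta(g)\preceq(1+\eta)I$ for $\theta$ near $\theta_0$. By regularity, $\theta\mapsto\mathbb E_\theta g$ is continuously differentiable, with derivative $J^{1/2}$ at $\theta_0$.

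Let $a_0=\eta/(2\sup|g|)$. We claim that for $\theta$ near $\theta_0$ and every distribution $Q$,

$$2D(P_\theta\|Q)\ge(1-4\eta)\min\{|\mathbb E_\theta g-\mathbb E_Qg|^2,a_0^2\}. \tag{8}$$

Let $a=\mathbb E_\theta g-\mathbb E_Qg$, and let $v$ have the direction of $a$ and length $\min\{|a|,a_0\}$. The function $f=v\cdot(g-\mathbb E_Qg)$ satisfies

$$|f|\le\eta,\qquad\mathbb E_Qf=0,\qquad\mathbb E_\theta f\ge|v|^2,\qquad\mathbb E_\theta f^2\le(1+\eta)|v|^2+\eta\,\mathbb E_\theta f.$$

The variational inequality for $D$ gives $D(P_\theta\|Q)\ge\mathbb E_\theta\log(1+f)$. Since $\log(1+f)\ge f-(1+\eta)f^2/2$, we obtain

$$2D(P_\theta\|Q)\ge\big(2-\eta(1+\eta)-(1+\eta)^2\big)|v|^2\ge(1-4\eta)|v|^2,$$

which is (8).

Now fix $\gamma>0$ and finitely many $h_i\in F$, with probability weights $w_i$. Choose $\theta_{il}\in K$ with $(\theta_{il}-x_l)/\varepsilon_l\to h_i$, and let $m_l=\lceil\gamma^2/\varepsilon_l^2\rceil$. Define

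$$T_l=\sqrt{m_l}\,(\mathbb E_{Q_{m_l}}g-\mathbb E_{x_l}g),\qquad u_{il}=\sqrt{m_l}\,(\mathbb E_{\theta_{il}}g-\mathbb E_{x_l}g).$$

Then $u_{il}\to u_i:=\gamma J^{1/2}h_i$. Fix $A>\max_{i,j}|u_i-u_j|^2$. For large $l$, (8) gives

$$\frac{s}{1-4\eta}\ge\sum_iw_i\,\mathbb E_{\theta_{il}}\min\{|T_l-u_{il}|^2,A\}\ge\mathbb E_{x_l}\inf_y\sum_iw_iL_{il}\min\{|y-u_{il}|^2,A\}.$$

The infimum is a nonnegative continuous function of $(L_{il},u_{il})_i$. By (5) and Fatou's lemma for convergence in distribution,

$$\frac{s}{1-4\eta}\ge\int\inf_y\sum_iw_i\phi(x-u_i)\min\{|y-u_i|^2,A\}\,dx.$$

Projecting $y$ onto the convex hull of the $u_i$ does not increase any distance, and it makes the truncation inactive. The integral is therefore the $\operatorname{mmse}$ of the prior with weights $w_i$ at the points $u_i$. Let $\eta\to0$ and apply Lemma 2(a). ∎

**Theorem 7.** *For every learner in a regular model with $d$ parameters:*

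*(a) $\dim_P\{\theta:\overline r(\theta)\le s\}\le\Gamma_d(s)$ for every $s\ge0$.*

*(b) For every prior $\pi$ and $\pi$-almost every $\theta$, $\overline{\dim}_\pi(\theta)\le\Gamma_d(\overline r(\theta))$, and hence*

$$\overline r(\theta)\ge\rho_d\big(\overline{\dim}_\pi(\theta)\big).$$

*In particular, $\overline r(\theta)>\overline{\dim}_\pi(\theta)$ almost everywhere that this dimension is not an integer.*

*(c) The set $\{\theta:\overline r(\theta)<\kappa\}$ is countable.*

**Proof.** Let $\Theta_N$ be an increasing sequence of compact sets exhausting $\Theta$, and put

$$K_{s,N}=\{\theta\in\Theta_N:2mR_m(\theta)\le s\text{ for all }m\ge N\}.$$

These sets are compact, and their union over $N$ contains $\{\overline r<s\}$.

Suppose $\alpha=\overline{\dim}_BK_{s,N}>0$. Apply Lemma 3 to the constant sequence $K_{s,N}$, and pass to a subsequence along which $x_l$ converges. By Lemma 6, an invertible linear image of the resulting support is $s$-learnable. Its Hausdorff dimension is at least $\alpha$. Hence

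$$\overline{\dim}_BK_{s,N}\le\Gamma_d(s). \tag{9}$$

Part (a) follows by using $s+\eta$ in (9) and the right continuity of $\Gamma_d$.

For (b), let $K$ be any compact set with $\overline{\dim}_BK<\beta$. Among the level-$k$ cubes meeting $K$, consider those of $\pi$-mass less than $2^{-\beta k}$. Their total mass is summable in $k$. By the Borel–Cantelli lemma, $\overline{\dim}_\pi\le\beta$ almost everywhere on $K$. Applied to $\Theta_N$, this shows $\overline{\dim}_\pi\le d$ almost everywhere. Applied to $K_{s,N}$, it shows that almost every $\theta$ satisfies $\overline{\dim}_\pi(\theta)\le\Gamma_d(s)$ for all rational $s>\overline r(\theta)$. Right continuity and (6) finish (b).

For (c), let $s<\kappa$. If $K_{s,N}$ were infinite, it would contain points $x_l\ne y_l$ with a common limit. Taking $\varepsilon_l=|x_l-y_l|$ and a subsequence would give a limit set with two points. Lemma 6 and Theorem 5(a) exclude this. So every such $K_{s,N}$ is finite. ∎

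None of these bounds can be improved for the class of regular models.

**Theorem 8.** *In the model $P_\theta=N(\theta,I)$ on $\mathbb R^d$:*

*(a) For every $s\ge0$, some learner has $2mR_m\le s$, for all $m\ge1$, on a compact set of Hausdorff dimension $\Gamma_d(s)$.*

*(b) For every $\alpha\in(0,d]$, there are a prior with $\underline{\dim}_\pi\ge\alpha$ on its support and a learner with $2mR_m\le\rho_d(\alpha)$ on that support, for all $m\ge1$.*

*(c) Some learner has $\overline r\le\kappa$ on an uncountable set.*

**Proof.** Given a set $F$, let $\delta_m$ be minimax for $\sqrt mF$, and let $\bar z$ be the sample mean. The learner

$$Q_m=N\big(\delta_m(\sqrt m\,\bar z)/\sqrt m,\ I\big)$$

satisfies $2mR_m(\theta)\le M(\sqrt mF)$ on $F$. For (a) and (b), use the support and measure supplied by Theorem 4(a), taking $s=\rho_d(\alpha)$ in (b). A single point suffices when $\Gamma_d(s)=0$. For (c), use Theorem 5(c). ∎

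We can now state the integrality theorem.

**Theorem 9.** *Let the model be regular and satisfy (K), and let $\pi$ be any prior. For $\pi$-almost every $\theta$, the Bayesian learner satisfies (3), and the following hold.*

*(a) If $2mR_m(\theta)$ converges, its limit belongs to $\{0,1,\dots,d\}$. The local dimension of $\pi$ at $\theta$ then exists and equals this limit.*

*(b) If the local dimension exists and is a non-integer $\alpha$, then*

$$\underline r(\theta)\le\alpha<\rho_d(\alpha)\le\overline r(\theta).$$

**Proof.** Lemma 1 and Theorem 7(b) give (3). If $\underline r=\overline r=s$, then (3) gives $s\le\Gamma_d(s)\le d$. By Theorem 4(b), $s$ is an integer and all the terms of (3) are equal. Part (b) follows from (3) and (6). ∎

Every integer $k\le d$ occurs. In the Gaussian model, take a standard Gaussian prior on a coordinate subspace of dimension $k$. The explicit predictive distribution gives $2mR_m(\theta)\to k$ on that subspace.

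Part (b) gives a lower bound on the oscillation that depends only on $d$ and $\alpha$. For instance, the law of $\sum_j\pm16^{-j}$ with independent fair signs has local dimension $1/4$. Its Bayesian learner has cumulative loss at most $\frac18\log m+O(1)$ on the support. Yet at almost every task, every learner has $2mR_m>\kappa$ infinitely often, which is nearly twice the value suggested by (2).

### 4.1 Example: learning several tasks

Suppose $n$ tasks are learnt together, with one example from each per round. The joint model is again regular, and a hierarchical prior is a prior on its parameter space. If the tasks have $a$ private parameters each and share $b$ smooth hyper-parameters, Baxter [2] finds dimension $na+b$. This leads to the per-task curve $(a+b/n)/2m$.

Theorem 9 shows that the denominator $n$ is the only source of fractions. Under any hierarchical prior, a limit of $2m$ times the per-task risk is almost surely a multiple of $1/n$.

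For a concrete case, let task $i$ have distribution $N((x_i,y),I)$. Take the $x_i\in\mathbb R^a$ to be independent standard Gaussians, and draw the shared scalar $y$ from the middle-thirds Cantor measure. The joint prior has local dimension $na+b$, with $b=\log2/\log3$. For every learner and almost every draw of the tasks, the upper limit of $2m$ times the per-task risk is at least

$$\frac1n\,\rho_{n(a+1)}(na+b)>a+\frac bn.$$

The normalised curve of the hierarchical Bayesian learner almost surely has no limit.

## 5 Conclusion

The local dimension of a prior measures cumulative loss for every real value of that dimension. In a regular model it can give the learning curve of a typical task only when it is an integer. At all other values every learner incurs a strictly larger constant infinitely often, and $\rho_d$ is the sharp bound on that constant.

Our description of $\rho_d$ is variational. We have determined its values at the integers and its limit at zero, but the compactness argument gives no numerical bound on the gap for non-integer $\alpha>\kappa$. It would also be interesting to describe geometrically the priors of integer dimension whose curves converge, in the spirit of Preiss's theorem [13].

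## 6 Proof of Theorem 4(b)

For an integer $k\le d$, the cube $[0,1]^k\times\{0\}^{d-k}$ is $k$-learnable, by projection onto its span. Thus $\Gamma_d(k)\ge k$. It remains to prove $\Gamma_d(s)\le s$ and to exclude equality at non-integers.

We may suppose $\alpha=\Gamma_d(s)>0$. By Theorem 4(a), there is an $\alpha$-Frostman probability measure $\mu$ with compact $s$-learnable support $F$. Define the smoothed ball mass

$$w_\gamma(\theta)=\gamma^\alpha\int e^{-\gamma^2|\theta-\theta'|^2/4}\,d\mu(\theta').$$

Integrating the Frostman bound over radii shows that $w_\gamma(\theta)\le C_1$ for all $\theta\in\mathbb R^d$ and $\gamma>0$. Also put

$$\tau(\gamma)=s-\operatorname{mmse}(\gamma\mu),$$

which is nonnegative because $F$ is $s$-learnable.

**Lemma 10.** *There is $C_2>0$ such that, for all $\gamma\ge1$,*

$$\int_1^\gamma\tau(t)\frac{dt}{t}+\int\log\frac{C_1}{w_\gamma}\,d\mu\le(s-\alpha)\log\gamma+C_2. \tag{10}$$

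**Proof.** Let $\mathcal I(\gamma)$ be the mutual information between $\theta\sim\mu$ and $\gamma\theta+\xi$. The identity of Guo, Shamai and Verdú [8], valid for every input with finite second moment, states that $\gamma\mathcal I'(\gamma)=\operatorname{mmse}(\gamma\mu)$. Hence

$$\mathcal I(\gamma)=\mathcal I(1)+s\log\gamma-\int_1^\gamma\tau(t)\frac{dt}{t}.$$

For any vector $v$ we have $|\xi+v|^2\ge|v|^2/2-|\xi|^2$, and so $\phi(\xi+v)/\phi(\xi)\le e^{|\xi|^2-|v|^2/4}$. This gives a ball mass lower bound of the kind used in [2, 9]:

$$\mathcal I(\gamma)=-\mathbb E\log\int\frac{\phi(\xi+\gamma(\theta-\theta'))}{\phi(\xi)}\,d\mu(\theta')\ge\alpha\log\gamma-d-\int\log w_\gamma\,d\mu.$$

Combine the two displays. ∎

Both terms on the left of (10) are nonnegative. Letting $\gamma\to\infty$ proves $\Gamma_d(s)\le s$.

From now on suppose $\alpha=s>0$. Both terms are then bounded by $C_2$. The first bound provides $\gamma_j\to\infty$ with $\tau(\gamma_j)\to0$. By Markov's inequality, the second shows that

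$$G_j=\{\theta\in F:w_{\gamma_j}(\theta)\ge c\},\qquad c=C_1e^{-2C_2},$$

has $\mu(G_j)\ge1/2$.

For a nonzero measure $\nu$ of at most polynomial growth, define its formal Bayes estimator and risk function by

$$\delta_\nu(x)=\frac{\int y\,\phi(x-y)\,d\nu(y)}{\int\phi(x-y)\,d\nu(y)},\qquad r_\nu(u)=\mathbb E|\delta_\nu(u+\xi)-u|^2.$$

**Lemma 11.** *There is a nonzero $s$-Frostman measure $\nu$ with $s$-learnable support such that $r_\nu$ is real analytic on $\mathbb R^d$ and equals $s$ on the support of $\nu$.*

**Proof.** We first show that the Bayes risk is nearly constant at the scales $\gamma_j$. Write $\mu_j=\gamma_j\mu$. Let $\delta_j^*$ be minimax for $\gamma_jF$, with risk function $r_j^*$. Then $r_j^*\le s$ on $\gamma_jF$, while $\int r_j^*\,d\mu_j\ge\operatorname{mmse}(\mu_j)=s-\tau(\gamma_j)$. Therefore

$$\int\Big(\sqrt s-\sqrt{r_j^*}\Big)^2d\mu_j\le\int(s-r_j^*)\,d\mu_j\le\tau(\gamma_j).$$

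Orthogonality of the posterior mean gives

$$\int\mathbb E|\delta_j^*(u+\xi)-\delta_{\mu_j}(u+\xi)|^2\,d\mu_j(u)=\int r_j^*\,d\mu_j-\operatorname{mmse}(\mu_j)\le\tau(\gamma_j).$$

Set $e_j(\theta)=\big(\sqrt{r_{\mu_j}(\gamma_j\theta)}-\sqrt s\big)^2$. The triangle inequality in $L^2$ yields

$$\int e_j\,d\mu\le4\tau(\gamma_j).$$

Next we choose where to magnify. By Fubini's theorem,

$$\int\Big[\gamma_j^s\int e^{-\gamma_j^2|\theta-\theta'|^2/4}e_j(\theta')\,d\mu(\theta')\Big]d\mu(\theta)=\int w_{\gamma_j}e_j\,d\mu\le4C_1\tau(\gamma_j).$$

So the bracket is at most $8C_1\tau(\gamma_j)$ at some $\theta_j\in G_j$. Let $\nu_j$ be $\gamma_j^s$ times the image of $\mu$ under $\theta\mapsto\gamma_j(\theta-\theta_j)$. Formal Bayes estimators commute with translations and ignore constant factors in the measure. Thus

$$\int e^{-|u|^2/4}\,d\nu_j\ge c,\qquad\int e^{-|u|^2/4}\Big(\sqrt{r_{\nu_j}(u)}-\sqrt s\Big)^2d\nu_j\to0. \tag{11}$$

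The $\nu_j$ are $s$-Frostman with a common constant. Pass to a subsequence converging vaguely to an $s$-Frostman measure $\nu$. The common growth bound makes integrals of continuous functions with Gaussian decay converge as well. In particular, $\nu\ne0$ by (11), and $\delta_{\nu_j}\to\delta_\nu$ pointwise. The support of $\nu$ is $s$-learnable by Lemma 2(b).

It remains to pass the risk to the limit. By (11) and the growth bound, there is $L$ with $\nu_j(B(0,L))\ge c/2$ for all $j$. Jensen's inequality under the posterior gives

$$e^{|\delta_{\nu_j}(x)-x|^2/4}\le\frac{\int e^{-|x-y|^2/4}\,d\nu_j(y)}{\int e^{-|x-y|^2/2}\,d\nu_j(y)}\le\frac{2C_1}{c}\,e^{(|x|+L)^2/2}.$$

Hence $|\delta_{\nu_j}(x)|\le C_3(1+|x|)$, uniformly in $j$, and the same bound holds for $\delta_\nu$. By dominated convergence, $r_{\nu_j}\to r_\nu$ uniformly on compact sets. The linear bound also shows that

$$r_\nu(u)=e^{-|u|^2/2}\int\big(|\delta_\nu(x)|^2-2u\cdot\delta_\nu(x)+|u|^2\big)e^{u\cdot x}\phi(x)\,dx$$

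is real analytic on $\mathbb R^d$. Finally, (11) implies $\int\psi\,(\sqrt{r_\nu}-\sqrt s)^2\,d\nu=0$ for every continuous compactly supported $\psi\ge0$. By continuity, $r_\nu=s$ on the support of $\nu$. ∎

**Lemma 12.** *If $0<s<d$ and $\Gamma_d(s)=s$, then $\Gamma_{d-1}(s)\ge s$.*

**Proof.** Take $\nu$ from Lemma 11. The analytic function $f=r_\nu-s$ is not identically zero, since otherwise $\delta_\nu$ would show that $M(\mathbb R^d)\le s<d$.

At each zero of $f$, some derivative of $f$ is therefore nonzero. Considering one of least order, we see that the zero set is covered by the countably many sets

$$\{x:g(x)=0,\ \nabla g(x)\ne0\},$$

where $g$ runs over $f$ and its partial derivatives of all orders. One of these sets has positive $\nu$-measure. It contains a compact subset $A$ of the support of $\nu$ with $\nu(A)>0$. The set $A$ is $s$-learnable, and $\dim_HA\ge s$.

Apply Lemma 3 to the constant sequence $A$, and pass to a subsequence with $x_l\to x\in A$. We obtain a compact limit set $A'$ of $(A-x_l)/\varepsilon_l$ with $\dim_HA'\ge s$. It is $s$-learnable by Lemma 2(b).

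For $h\in A'$, choose $h_l\to h$ with $x_l+\varepsilon_lh_l\in A$. Then

$$0=\frac{g(x_l+\varepsilon_lh_l)-g(x_l)}{\varepsilon_l}\longrightarrow\nabla g(x)\cdot h.$$

Since $\nabla g(x)\ne0$, the set $A'$ lies in a hyperplane. Lemma 2(c) completes the proof. ∎

Suppose now that $\Gamma_d(s)=s$ for a non-integer $s$. Then $0<s<d$. Lemma 12, together with the bound $\Gamma_{d-1}(s)\le s$, gives $\Gamma_{d-1}(s)=s$. Repeating the step leads to $\Gamma_{\lfloor s\rfloor}(s)=s$. This is impossible, because no subset of $\mathbb R^{\lfloor s\rfloor}$ has dimension greater than $\lfloor s\rfloor$. ∎
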